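# Anderson acceleration with subselected rows: over-relaxation and a 45% threshold in random coordinates

Claude

*Autonomous unpublished manuscript*

**Summary.** Subselected Alternating Anderson acceleration solves its least-squares problem only on the rows where the current residual is largest. We determine the effect of this rule when a fixed fraction $f$ of the $n$ rows is kept and the problem is written in uniformly random orthonormal coordinates. With high probability, and for a number of iterations proportional to $n$, the computed correction is close to the exact Anderson correction multiplied by an explicit over-relaxation factor. This produces a threshold $f_*\approx0.452$. If $f\ge f_*$, the residual decreases geometrically over these iterations for every linear contraction, history length $m$ and mixing period $p$. If $f<f_*$, we find the exact limiting worst-case factor for one cycle, which exceeds one for contraction constants near one. As $n\to\infty$, this factor is attained in any fixed number of consecutive cycles when $m<p$. When $m=1<p$, the iteration can diverge. Finally, a rescaling that costs two inner products removes the over-relaxation for every $f$.

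## 1 Introduction

Fixed-point iterations are a basic tool for large linear and non-linear systems, and they are slow when the underlying map contracts weakly. Anderson acceleration (AA) [1] improves them by combining the last $m+1$ iterates, with coefficients obtained from a least-squares problem. On linear problems, AA with full history is essentially equivalent to GMRES [2], and AA with any history converges whenever the map is a contraction [3].

The least-squares problem has $n$ rows and can cost more than the fixed-point map. Alternating AA [4, 5] solves it only once every $p$ iterations. Lupo Pasini and Laiu [6] reduce the cost further by keeping only $s$ rows. Their *Randomized* variant draws the rows uniformly. Their *Subselected* variant keeps the rows where the current residual is largest in magnitude.

The second rule discards as little of the right-hand side as possible, yet it is the less reliable one in the experiments of [6]. With truncated history it fails on several systems that the other variants solve. We therefore ask: **what does subselection do to the Anderson step, and what fraction of the rows must be kept?**

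Existing analyses do not settle this question. Those in [6, 7] bound the perturbation of one least-squares solve. Bucci and Durastante [8] prove that untruncated AA with a fixed subspace embedding is equivalent to sketched GMRES [9]. Bergermann [10] obtains embeddings for Krylov methods by selecting rows from the whole Krylov basis. Embedding bounds control the residual by the distortion of the sketch. As we show, the distortion of subselection stays above one for every $f=s/n<1$, so these bounds do not certify truncated AA on weak contractions.

We answer the question for fixed $f$, without safeguards, in two models. The first is an arbitrary problem in random orthonormal coordinates, followed for a number of iterations proportional to $n$. The second is a constant-coefficient stencil with Gaussian data in its natural coordinates, followed for any fixed number of iterations as $n\to\infty$. For a standard normal variable $Z$, choose $t$ with $\mathbb P(|Z|>t)=f$, and set

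$$
\nu=\mathbb E\big[Z^2\,\big|\,|Z|>t\big]=1+\sqrt{\frac2\pi}\,\frac{t\,e^{-t^2/2}}{f},
\qquad
M=\begin{cases}1,&\nu\le2,\\[2pt] \dfrac{\nu}{2\sqrt{\nu-1}},&\nu>2.\end{cases}
\tag{1}
$$

As $f$ goes from $0$ to $1$, $\nu$ decreases from $\infty$ to $1$. It equals $2$ at $f_*\approx0.452$. Our results, which hold with high probability, are the following.

* In both models, the subselected correction is close to $\beta$ times the exact one. The factor $\beta\in[1,\nu]$ is explicit, and it is largest when the exact step makes little progress (Proposition 1 and Theorem 1).
* In both models, for a linear contraction with constant $\gamma$, a cycle of $p$ iterations multiplies the residual norm by at most $\gamma^pM$, up to an arbitrarily small loss (Theorem 2).
* In the first model, for $f<f_*$, the factor $\gamma^pM$ is attained as $n\to\infty$. It is attained in one cycle for all $m$ and $p$, and in any fixed number of consecutive cycles when $m<p$. If $m=1<p$ and $\gamma^pM>1$, our example diverges (Theorem 3).
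* In both models, a one-dimensional line search recovers the exact Anderson step up to an arbitrarily small error, for every $f$ (Theorem 4).

The formula for $\beta$ has a statistical precedent. Goldberger [11] showed that, in a jointly normal population, selection on the dependent variable multiplies all regression coefficients by a common factor. Our $\beta$ is his factor. We add a finite-$n$ estimate that remains valid along the adaptive iteration, the resulting convergence threshold, and the extremal problems that prove it sharp.

Section 2 defines the method and the models. Section 3 contains the analysis, and Section 4 treats the rescaled variant. Section 5 evaluates the constants, and Section 6 lists what remains open.

## 2 Fixed-point iteration

We seek $x=G(x)$ in $\mathbb R^n$ and write $r^k=G(x^k)-x^k$. Norms are Euclidean or spectral. The fraction $f\in(0,1)$ is fixed, and $n$ is such that $s=fn$ is an integer. A relaxation parameter, if present, is absorbed into $G$.

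### 2.1 Subselected Alternating AA

Fix a history length $m\in\{1,2,\dots,\infty\}$ and a period $p\ge1$. If $k=0$ or $p\nmid k$, set $x^{k+1}=x^k+r^k$. Otherwise let $\ell=\min\{k,m\}$ and

$$
X_k=[x^{k-\ell+1}-x^{k-\ell},\dots,x^k-x^{k-1}],\qquad
R_k=[r^{k-\ell+1}-r^{k-\ell},\dots,r^k-r^{k-1}].
$$

Let $P(r)$ be the coordinate projector onto the $s$ entries of $r$ of largest magnitude, with ties broken by index. The mixing step is

$$
\hat g^k=\operatorname*{argmin}_g\|P(r^k)(R_kg-r^k)\|,\qquad
x^{k+1}=x^k+r^k-(X_k+R_k)\hat g^k,
\tag{2}
$$

where the minimizer of least norm is taken. The *mixed residual* is $\bar r^k=r^k-R_k\hat g^k$.

We compare (2) with the exact step from the same history. The exact correction $d^k$ is the orthogonal projection of $r^k$ onto $\operatorname{range}R_k$. The exact mixed residual and the gain are

$$
r_*^k=r^k-d^k,\qquad \theta_k=\|r^k_*\|/\|r^k\|\in[0,1].
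$$

We drop $k$ when discussing one step, and we ignore the trivial case $r^k=0$.

### 2.2 Linear problems

If $G(x)=Hx+b$, then $R_k=(H-I)X_k$. Hence $\bar r^k$ is the residual of $x^k-X_k\hat g^k$, and $x^{k+1}=G(x^k-X_k\hat g^k)$. With the convention $\bar r^0=r^0$, this gives

$$
r^{k+j}=H^j\bar r^k\qquad(p\mid k,\ 1\le j\le p).
\tag{3}
$$

In particular, $r^k\in\operatorname{span}\{r^0,\dots,H^kr^0\}$. The *grade* of $r^0$ is the dimension of the span of all the vectors $H^jr^0$. If $\|H\|\le\gamma$, then (3) shows that exact Alternating AA multiplies the residual norm by at most $\gamma^p$ per cycle.

### 2.3 Two models

Subselection depends on the coordinates, and some assumption on them is needed.

**Example 1.** Let $n=2$, $s=m=1$, $p=2$, $r^0=e_1$ and $H=\begin{pmatrix}h^2&h\\h&h^2\end{pmatrix}$ with $0<h<1$. Then $r^1=(h^2,h)$ and $r^2=(h^2+h^4,2h^3)$. The first row is selected, $\hat g=1+h^{-2}$, and $\bar r^2=(h^{-1}-h)e_2$. By symmetry this repeats in every cycle. For $h=0.1$ we have $\|H\|=0.11$, but the residual grows by a factor $9.9$ per cycle.

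**Model A (random coordinates).** A Borel map $G_0$ and a vector $x_0$ are fixed. The method is applied to $G(x)=UG_0(U^Tx)$ from $x^0=Ux_0$, where $U$ is a Haar-distributed orthogonal matrix. The matrix $U$ is drawn only once.

**Model B (stencil with Gaussian data).** The unknowns live on a periodic grid with $N$ points in each of a fixed number of directions, and $N\to\infty$. We have $G(x)=Hx+b$ and $r^0=B\xi$. Here $H$ and $B$ are convolutions with fixed finite stencils, and $\xi$ has independent standard normal entries. For $x^0=0$, the choice $B=I$ describes a random right-hand side, and $B=I-H$ describes a random solution.

## 3 Analysis of subselected least-squares solves

### 3.1 The inner product induced by subselection

On the subspaces that matter, subselection gives the direction of $r$ a weight $\nu$ times larger than the orthogonal directions.

**Definition 1.** A subspace $E\subset\mathbb R^n$ is *$\Delta$-regular* if, for all $r\in E\setminus\{0\}$ and all $v\in E$,

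$$
\left|\frac{\|P(r)v\|^2}{f}-\|v\|^2-(\nu-1)\frac{\langle v,r\rangle^2}{\|r\|^2}\right|\le\Delta\|v\|^2.
\tag{4}
$$

Uniformity in $r$ is essential, because each residual depends on the earlier selections.

Let $0<\varepsilon\le1/4$. We call a matrix $\Gamma\in\mathbb R^{n\times D}$ *$\varepsilon$-Gaussian* if it has two properties:

1. $\|n^{-1}\Gamma^T\Gamma-I\|\le\varepsilon$.
2. For every set $\{z:|u^Tz|>a,\ |u'^Tz|>a'\}$ with $u,u'\in\mathbb R^D$ and $a,a'\in\mathbb R$, the fraction of rows of $\Gamma$ in the set differs from its standard Gaussian measure by at most $\varepsilon$.

We use the following standard fact.

**Fact 1.** *There is an absolute constant $c_0\in(0,1)$ such that, if $D\le c_0\varepsilon^2n$, an $n\times D$ matrix of independent standard normal entries is $\varepsilon$-Gaussian with probability at least $1-3e^{-c_0\varepsilon^2n}$.*

Property 1 follows from [12, Theorem 4.6.1]. The sets in property 2 are intersections of two unions of two half-spaces, so their VC dimension is $O(D)$ [13]. The expected maximal discrepancy is therefore $O(\sqrt{D/n})$ [12, Theorem 8.3.23], and the bounded differences inequality gives the tail bound.

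**Lemma 1.** *The range of an $\varepsilon$-Gaussian matrix is $\Delta$-regular with $\Delta=16f^{-1}\varepsilon\log(1/\varepsilon)$.*

*Proof.* By homogeneity, take $r=\Gamma u/\sqrt n$ and $v=\Gamma u'/\sqrt n$ with unit vectors $u,u'$. Write $\mathbb E_n$ for the average over the rows $z$ of $\Gamma$, and $\mathbb E$ for the Gaussian expectation. Let $S$ be the set of selected rows, $T=\{z:|u^Tz|>t\}$, $F=(u'^Tz)^2$ and $\kappa=u^Tu'$. Splitting $u'$ along $u$ and its orthogonal complement gives

$$
\mathbb E[F1_T]=f\big(1+(\nu-1)\kappa^2\big),\qquad\text{whereas}\qquad \|P(r)v\|^2=\mathbb E_n[F1_S].
$$

Put $\Lambda=2\log(1/\varepsilon)$ and $F_0=\min\{F,\Lambda\}=\int_0^\Lambda1_{\{F>a\}}\,da$. By property 2,

$$
|(\mathbb E_n-\mathbb E)[F_01_T]|\le\Lambda\varepsilon,\qquad |(\mathbb E_n-\mathbb E)F_0|\le\Lambda\varepsilon.
$$

The set $S$ and the set of rows in $T$ are nested, and their sizes differ by at most $\varepsilon n$. Hence $|\mathbb E_n[F_0(1_S-1_T)]|\le\Lambda\varepsilon$.

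Since $\mathbb P(F>a)\le e^{-a/2}$, we have $\mathbb E[F-F_0]\le2\varepsilon$. Property 1 then gives

$$
\mathbb E_n[F-F_0]\le(1+\varepsilon)-(1-2\varepsilon-\Lambda\varepsilon)=(3+\Lambda)\varepsilon.
$$

As $F-F_0\ge0$, these estimates combine to

$$
\big|\mathbb E_n[F1_S]-\mathbb E[F1_T]\big|\le3(\Lambda+1)\varepsilon.
$$

Property 1 also gives $\big|\|v\|^2-1\big|\le\varepsilon$ and

$$
\left|\frac{\langle v,r\rangle^2}{\|r\|^2}-\kappa^2\right|\le\frac{3\varepsilon+\varepsilon^2}{1-\varepsilon}\le5\varepsilon.
$$

Because $f\nu\le1$, the left side of (4) is at most $(3\Lambda+8)\varepsilon/f\le12f^{-1}\varepsilon\log(1/\varepsilon)$. Finally, $\|v\|^2\ge3/4$. ∎

The next result applies to (2). It applies equally to any other rule in which the mixing coefficients are Borel functions of the residuals computed so far.

**Proposition 1.** *Let $\Delta\in(0,1)$.*

*(a) There is $c=c(f,\Delta)>0$ such that, in Model A, the residuals $r^k$ with $k\le cn-1$ lie in one $\Delta$-regular subspace with probability at least $1-3e^{-cn}$. If the problem is linear and $r^0$ has grade at most $cn$, the same holds for all the residuals.*

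*(b) In Model B, for each fixed $K$, the residuals $r^0,\dots,r^K$ lie in one $\Delta$-regular subspace with probability tending to one.*

*Proof.* Choose $\varepsilon$ so that Lemma 1 yields $\Delta$-regularity, and put $c=c_0\varepsilon^2$.

(a) We reveal $U$ one direction at a time, a conditioning argument familiar from [14, 15]. The vectors $U^Tx^k$ obey the update formulas for $G_0$ with the same coefficients. Hence $U^Tr^k$ is a Borel function of $r^0,\dots,r^{k-1}$.

Let $D=\lfloor cn\rfloor$. Apply Gram–Schmidt to $U^Tr^0,\dots,U^Tr^{D-1}$ to obtain $q_0,\dots,q_{D-1}$. Whenever a vector is dependent on its predecessors, use instead the first coordinate vector outside their span. By induction, both $q_k$ and the coefficients of $U^Tr^k$ in $q_0,\dots,q_k$ are Borel functions of $Uq_0,\dots,Uq_{k-1}$.

We claim that, conditionally on $Uq_0,\dots,Uq_{k-1}$, the matrix $U$ acts as a uniformly random isometry from $\{q_0,\dots,q_{k-1}\}^\perp$ onto $\{Uq_0,\dots,Uq_{k-1}\}^\perp$. This holds for $k=0$. Suppose it holds for $k$. The vector $q_k$ is fixed under the conditioning, so $Uq_k$ is uniform on the unit sphere of the latter space. By Haar invariance, conditioning also on $Uq_k$ leaves a uniformly random isometry between the remaining complements. This proves the claim.

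Thus $Uq_0,\dots,Uq_{D-1}$ is a uniformly random orthonormal frame. Its span contains $r^0,\dots,r^{D-1}$ and has the law of the range of an $n\times D$ Gaussian matrix. Fact 1 and Lemma 1 apply. For the last assertion, apply them to the whole Krylov space, which is the image under $U$ of a fixed subspace.

(b) For large $N$, each row of $[r^0,Hr^0,\dots,H^Kr^0]$ is centered Gaussian, with a covariance that depends neither on the row nor on $N$. Write this covariance as $CC^T$, where $C$ has full column rank $D$. The Krylov matrix then equals $\Gamma C^T$, where each row of $\Gamma$ is standard Gaussian in $\mathbb R^D$.

Each row shares entries of $\xi$ with a bounded number of other rows. Greedy coloring therefore splits the rows into a bounded number of classes, each consisting of independent rows. By Fact 1, all classes of size at least $\sqrt n$ are $\varepsilon/2$-Gaussian with probability tending to one. The remaining rows have total empirical mass $O(n^{-1/2})$, and their contribution to $n^{-1}\Gamma^T\Gamma$ has expected trace $O(n^{-1/2})$. Averaging over the classes shows that $\Gamma$ is $\varepsilon$-Gaussian with probability tending to one. Lemma 1 finishes the proof. ∎

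### 3.2 Subselection is over-relaxation

For a step with gain $\theta$, define the over-relaxation factor and the *limiting mixed residual* by

$$
\beta=\frac{\nu}{1+(\nu-1)(1-\theta^2)}\in[1,\nu],\qquad r_\circ=r-\beta d.
\tag{5}
$$

**Theorem 1.** *Suppose that $r$ and the columns of $R$ lie in a $\Delta$-regular subspace, with $\Delta<1$. Then*

$$
\|R\hat g-\beta d\|=\|\bar r-r_\circ\|\le\frac{\Delta}{1-\Delta}\|r_\circ\|.
\tag{6}
$$

*Moreover, $\|r_\circ\|^2\le\beta\|r_*\|^2$, and*

$$
\frac{\|r_\circ\|^2}{\|r\|^2}=1+\beta(\beta-2)(1-\theta^2)=1+\frac{(\nu-\beta)(\beta-2)}{\nu-1}\le M^2.
\tag{7}
$$

*Proof.* Normalize $\|r\|=1$ and put $y=1-\theta^2=\|d\|^2=\langle r,d\rangle$. On the regular subspace, consider the symmetric forms

$$
\mathsf b(v,w)=f^{-1}\langle P(r)v,w\rangle,\qquad
\mathsf b_0(v,w)=\langle v,w\rangle+(\nu-1)\langle v,r\rangle\langle w,r\rangle.
$$

By (4), their difference has operator norm at most $\Delta$. For $w\in\operatorname{range}R$ we have $\langle r,w\rangle=\langle d,w\rangle$, so

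$$
\mathsf b_0(r_\circ,w)=\langle d,w\rangle\big[1-\beta+(\nu-1)(1-\beta y)\big]=0.
\tag{8}
$$

Let $e=R\hat g-\beta d\in\operatorname{range}R$. The normal equations of (2) give $\mathsf b(r_\circ-e,e)=0$. Therefore

$$
(1-\Delta)\|e\|^2\le\mathsf b(e,e)=(\mathsf b-\mathsf b_0)(r_\circ,e)\le\Delta\|r_\circ\|\,\|e\|,
$$

which proves (6).

Next, $(\beta-1)y=\theta^2(\nu-1)y/(1+(\nu-1)y)\le\theta^2$. Hence $\|r_\circ\|^2=\theta^2+(\beta-1)^2y\le\beta\theta^2$.

The first equality in (7) follows by expanding $\|r-\beta d\|^2$, and the second from $\beta y=(\nu-\beta)/(\nu-1)$. If $\nu\le2$, then $\beta\le2$ and the ratio is at most $1$. If $\nu>2$, its maximum is $\nu^2/(4(\nu-1))$, attained at

$$
\beta_*=\frac{\nu+2}{2},\qquad\text{that is, at}\qquad 1-\theta_*^2=\frac{\nu-2}{(\nu-1)(\nu+2)}.
\tag{9}
$$

This proves (7). ∎

**Remark 1.** Taking $v=r$ in (4) shows that the selected rows carry a share of about $f\nu$ of $\|r\|^2$. The condition $\nu\le2$ says that this share is at most twice the share of the rows. Subselection is designed to capture as much of the right-hand side as possible, and this same property causes the overshoot.

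### 3.3 Convergence for linear contractions

**Theorem 2.** *Let $G(x)=Hx+b$ with $\|H\|\le\gamma$, where $0<\gamma<1$, and let $\rho>\gamma^pM$. For any $m$, consider the inequality*

$$
\|r^{k+p}\|\le\rho\,\|r^k\|\qquad(p\mid k).
\tag{10}
$$

*(a) There is $c=c(f,\gamma,p,\rho)>0$ such that, in Model A, (10) holds for all $k\le cn-1$ with probability at least $1-3e^{-cn}$. If $r^0$ has grade at most $cn$, it holds for all $k$ with the same probability.*

*(b) In Model B, for each fixed $K$, (10) holds for all $k\le K$ with probability tending to one.*

*In particular, if $f\ge f_*$, one can take $\rho<1$ for every $\gamma<1$.*

*Proof.* Apply Proposition 1 with $\Delta=1-\gamma^pM/\rho$. By (3), (6) and (7),

$$
\|r^{k+p}\|\le\gamma^p\|\bar r^k\|\le\frac{\gamma^pM}{1-\Delta}\|r^k\|=\rho\|r^k\|.\qquad∎
$$

When $\rho<1$, the relative residual is exponentially small in $n$ by the end of the range covered in (a).

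**Remark 2.** For the Randomized variant in Model A, condition on the index sets, which are independent of $U$. The proof of Proposition 1(a) again places the residuals in the range of a Gaussian matrix. Apply property 1 to this matrix and to each selected submatrix, and take a union bound. This gives (4) with $\nu=1$ for the projectors used. Then $\beta=M=1$, and there is no threshold in $f$.

### 3.4 Sharpness

To attain the bound repeatedly, a problem must return to the worst gain $\theta_*$ in every cycle. The next lemma constructs a spectrum with this property. For a finite set of nodes $w_j\in\mathbb C$ with weights $\mu_j$, write $\langle u,v\rangle_\mu=\sum_j\mu_ju(w_j)\overline{v(w_j)}$.

**Lemma 2.** *Let $\nu>2$, $0<\gamma<1$ and $\ell\ge1$. There are distinct nodes $w_0,\dots,w_\ell$ of modulus $1/\gamma$ and positive weights $\mu_j$ of sum one, with $w_{\ell-j}=\overline{w_j}$ and $\mu_{\ell-j}=\mu_j$, and a real polynomial $a$ of degree at most $\ell$ with $a(1)=1$, such that:*

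*(i) $\langle q,a\rangle_\mu=\theta_*^2\,q(1)$ for every polynomial $q$ of degree at most $\ell$;*

*(ii) the polynomial $\alpha=1-\beta_*(1-a)$ has modulus $M$ at every node.*

*Proof.* We first prescribe the values of $a$, and then find nodes that admit positive weights.

*Values.* For a parameter $\varphi\in[0,\pi]$, put

$$
\sigma_j=\operatorname{sign}(\ell-2j),\qquad
\zeta_j=\frac{\beta_*-1+Me^{\mathrm i\sigma_j\varphi}}{\beta_*},\qquad \eta_j=\arg\zeta_j,
$$

with $\operatorname{sign}0=0$. Since $\beta_*-1=\nu/2>M$, we have $\operatorname{Re}\zeta_j>0$. Thus $|\eta_j|<\pi/2$, and $\eta_{\ell-j}=-\eta_j$.

*Nodes.* For $\psi\in[0,2\pi]$, let $\chi(\psi)$ be the continuous argument of $\gamma^{-1}e^{\mathrm i\psi}-1$ with $\chi(0)=0$. Its derivative is $\operatorname{Re}\big[(1-\gamma e^{-\mathrm i\psi})^{-1}\big]>0$, and $\chi(2\pi-\psi)=2\pi-\chi(\psi)$. Consequently,

$$
\Phi(\psi)=\frac{\ell-1}{2}\,\psi+\chi(\psi)-\frac\pi2
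$$

increases strictly from $-\pi/2$ to $\ell\pi+\pi/2$, and $\Phi(2\pi-\psi)=\ell\pi-\Phi(\psi)$. Define

$$
\psi_j=\Phi^{-1}(j\pi+\eta_j),\qquad w_j=\gamma^{-1}e^{\mathrm i\psi_j}.
$$

Then $0<\psi_0<\dots<\psi_\ell<2\pi$ and $\psi_{\ell-j}=2\pi-\psi_j$. The nodes depend continuously on $\varphi$.

Let $\Omega(w)=\prod_j(w-w_j)$. Lagrange interpolation gives, for $\deg q\le\ell$,

$$
q(1)=\sum_jL_j\,q(w_j),\qquad L_j=\frac{\Omega(1)}{(1-w_j)\Omega'(w_j)}.
\tag{11}
$$

The nodes form conjugate pairs, together with $-1/\gamma$ when $\ell$ is even, so $\Omega(1)>0$. Also,

$$
w_j-w_i=2\mathrm i\gamma^{-1}e^{\mathrm i(\psi_j+\psi_i)/2}\sin\frac{\psi_j-\psi_i}{2},\qquad \sum_i\psi_i=(\ell+1)\pi.
$$

It follows that, modulo $2\pi$,

$$
\arg\Omega'(w_j)=\frac{\ell-1}{2}\psi_j+j\pi+\frac\pi2,\qquad \arg(1-w_j)=\chi(\psi_j)-\pi.
$$

These two arguments add up to $\Phi(\psi_j)+j\pi=2j\pi+\eta_j$. Hence

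$$
\arg L_j=-\eta_j.
\tag{12}
$$

*Choice of $\varphi$.* Let $a$ be the polynomial of degree at most $\ell$ with $a(w_j)=\zeta_j$. It is real by conjugate symmetry. We have $\alpha(w_j)=Me^{\mathrm i\sigma_j\varphi}$, which is (ii). By (11),

$$
\alpha(1)=M\sum_jL_je^{\mathrm i\sigma_j\varphi}
$$

is a real continuous function of $\varphi$. At $\varphi=0$ it equals $M>1$.

At $\varphi=\pi$ it equals $M(2L_{\rm mid}-1)$, where $L_{\rm mid}=L_{\ell/2}$ for even $\ell$ and $L_{\rm mid}=0$ for odd $\ell$. In this case every $\eta_j$ vanishes, so the $L_j$ are positive with sum one. Taking $q(w)=w$ in (11) gives

$$
1=\sum_jL_j\operatorname{Re}w_j\le\gamma^{-1}(1-2L_{\rm mid}).
$$

Thus $\alpha(1)<0$ at $\varphi=\pi$. By the intermediate value theorem, we may fix $\varphi$ so that $\alpha(1)=1$, or equivalently $a(1)=1$.

*Weights.* By (12), $L_j/\overline{\zeta_j}>0$. Put $\mu_j=\lambda L_j/\overline{\zeta_j}$, with $\lambda>0$ chosen so that the weights sum to one. They are symmetric, and (11) gives $\langle q,a\rangle_\mu=\lambda q(1)$. In particular, $\langle1,a\rangle_\mu=\langle a,a\rangle_\mu=\lambda$. By (ii),

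$$
M^2=\|\alpha\|_\mu^2=1+\beta_*(\beta_*-2)(1-\lambda).
$$

By (7) and (9), the same equation holds with $\theta_*^2$ in place of $\lambda$. Since $\beta_*>2$, we conclude that $\lambda=\theta_*^2$. ∎

**Theorem 3.** *Let $f<f_*$, $0<\gamma<1$ and $\ell=\min\{m,p\}$. There are an orthogonal matrix $Q$ of order $\ell+1$ and a vector $r_0\in\mathbb R^{\ell+1}$ with the following properties. Consider Model A for the linear problem with matrix $\gamma Q\oplus0$ and initial residual $r_0\oplus0$.*

*(a) For all $m$ and $p$, $\|r^{2p}\|/\|r^p\|\to\gamma^pM$ in probability as $n\to\infty$.*

*(b) If $m<p$, then $\|r^{(z+1)p}\|/\|r^{zp}\|\to\gamma^pM$ in probability for every fixed $z\ge1$.*

*(c) If $m=1<p$ and $1<\rho<\gamma^pM$, there is $c>0$ such that, for $n\ge2/c$ and with probability at least $1-3e^{-cn}$,*

$$
\|r^{(z+1)p}\|\ge\rho\,\|r^{zp}\|\qquad\text{for all }z\ge1.
$$

*Proof.* Take the nodes and weights of Lemma 2. The functions $v$ on the nodes with $v(\overline w)=\overline{v(w)}$ form a real Euclidean space of dimension $\ell+1$ under $\langle\cdot,\cdot\rangle_\mu$. Identify it with $\mathbb R^{\ell+1}$. Multiplication by $1/w$ is $\gamma$ times an orthogonal map $Q$. Let $r_0$ be the constant function $1$. All residuals lie in the image of this space under $U$, and we identify the space with its image.

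Call a nonzero vector *flat* if its modulus is the same at all nodes. Suppose that, at a mixing step, $r^k=r$ is flat and

$$
r^{k-j}=w^jr\qquad(0\le j\le\ell).
\tag{13}
$$

Then $\operatorname{range}R_k$ consists of the vectors $qr$, where $q$ is a real polynomial with $\deg q\le\ell$ and $q(1)=0$. This range contains $(1-a)r$. By flatness and Lemma 2(i), $ar$ is orthogonal to it. Thus $r_*=ar$, the gain is $\theta_*$, and $r_\circ=\alpha r$. By Lemma 2(ii), $r_\circ$ is flat and has norm $M\|r\|$. Hence $H^pr_\circ$ is flat and has norm $\gamma^pM\|r\|$.

The grade is at most $\ell+1$. By Proposition 1(a), for every $\Delta>0$ all residuals lie in a $\Delta$-regular subspace with probability tending to one. By (6), $\|\bar r^k-r_\circ^k\|/\|r^k\|\to0$ in probability at each mixing step.

At the first mixing step, $r^p=w^{-p}$ is flat and (13) holds. This proves (a).

If $m<p$, then (3) gives (13) at every mixing step. The map $r\mapsto r_\circ$ defined by (13) and (5) is continuous near any flat vector, because the $\ell$ columns $w^j(1-w)r$ are independent there. Induction on $z$ proves (b).

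If $m=1$, the two nodes are conjugate, so every nonzero vector is flat. On the regularity event, (6) then gives in every cycle

$$
\|r^{k+p}\|\ge\gamma^pM\Big(1-\frac{\Delta}{1-\Delta}\Big)\|r^k\|.
$$

Choosing $\Delta$ small enough proves (c). ∎

Theorems 2 and 3 identify $f_*$ as the threshold in Model A. If $f<f_*$, then $M>1$, and the residual grows in these examples for every $\gamma\in(M^{-1/p},1)$. Both the plain fixed-point iteration and exact Alternating AA converge on them.

**Remark 3.** For $p=1$ and any finite $m$, the limiting iteration $r^{k+1}=Hr_\circ^k$ can stagnate at $\gamma=1/M<1$ if its initial history may be prescribed. Choose $\eta$ with $\cos\eta=\theta_*$. On $\mathbb C^m\cong\mathbb R^{2m}$, put

$$
W(v_1,\dots,v_m)=(e^{-2\mathrm i\eta}v_m,v_1,\dots,v_{m-1}),\qquad r^k=W^k(1,\dots,1).
$$

Each of the last $m$ differences is supported on a different complex coordinate, so the least-squares problem decouples. Its residual is

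$$
r_*^k=\tfrac12(r^k+r^{k-m})=e^{\mathrm i\eta}\cos\eta\;r^k.
$$

Thus $r_\circ^k=\alpha_0r^k$ for a fixed complex number $\alpha_0$ of modulus $M$. The map $H=W/\alpha_0$ has norm $1/M$ and reproduces this sequence of constant norm.

## 4 Rescaled Subselected Alternating AA

By Theorem 1, the subselected correction has nearly the right direction and the wrong length. A line search should therefore repair it. We replace $\hat g$ in the update (2) by

$$
\tilde g=\frac{\langle R\hat g,r\rangle}{\|R\hat g\|^2}\,\hat g,
\tag{14}
$$

with $\tilde g=0$ if $R\hat g=0$, and we write $\tilde r=r-R\tilde g$.

**Theorem 4.** *In any coordinates, $\|\tilde r\|\le\|r\|$. Hence, on a linear problem with $\|H\|\le\gamma$, the rescaled method multiplies the residual norm by at most $\gamma^p$ per cycle. Under the hypothesis of Theorem 1, we also have*

$$
\|\tilde r-r_*\|\le\frac{\Delta}{1-\Delta}\|r_*\|.
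$$

*Proof.* The vector $R\tilde g$ is the orthogonal projection of $r$ onto the span of $R\hat g$. This gives the first assertion, and (3) gives the second. Since $r_*\perp R\hat g$, the vector $R\tilde g$ is also the point of that span nearest to $d$. By Theorem 1,

$$
\|\tilde r-r_*\|=\|R\tilde g-d\|\le\|\beta^{-1}R\hat g-d\|\le\frac{\Delta}{1-\Delta}\frac{\|r_\circ\|}{\beta}\le\frac{\Delta}{1-\Delta}\|r_*\|.\qquad∎
$$

Proposition 1 covers the rule (14), so the last estimate holds along the iteration in both models.

### 4.1 Comparison with uniform selection

For a single solve in random coordinates, the remaining error can be computed to leading order. The benefit of observing extreme responses is an old idea in statistics [16]. Here it takes the following form.

**Proposition 2.** *Fix $R_0\in\mathbb R^{(\ell+1)\times\ell}$ of rank $\ell\ge2$ and a right-hand side $r_0$ with gain $0<\theta<1$. Let $R=VR_0$ and $r=Vr_0$, where $V\in\mathbb R^{n\times(\ell+1)}$ is a uniformly random orthonormal frame. Replace $P(r)$ in (2) by a coordinate projector $P$ of rank $s=fn$ that depends only on $r$ and on independent randomness. Assume that $\|Pr\|^2/(f\|r\|^2)$ tends in probability to a constant $\nu'>0$. Then, in distribution as $n\to\infty$,*

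$$
s\,\frac{\|\tilde r\|^2-\|r_*\|^2}{\|r_*\|^2}\ \longrightarrow\ \sigma^2\chi^2_{\ell-1},\qquad
\sigma^2=1-f-\theta^2\Big(1-\frac1{\nu'}\Big).
$$

*Proof.* Normalize $\|r\|=1$, put $y=1-\theta^2$, and define $\beta$, $r_\circ$ and $\mathsf b_0$ with $\nu'$ in place of $\nu$. Write $d=yr+\theta\sqrt y\,v$ with a unit vector $v\perp r$. Let $Y$ be the image under $V$ of a fixed orthonormal basis of the part of $\operatorname{range}R_0$ orthogonal to $r_0$. Then $[r,v,Y]$ is a uniformly random orthonormal frame, and $d$ and the columns of $Y$ span $\operatorname{range}R$.

Given $r$ and $P$, the frame $[v,Y]$ is uniform in $r^\perp$. Realizing it by orthonormalizing Gaussian vectors shows that

$$
[r,v,Y]^TP\,[r,v,Y]\to f\operatorname{diag}(\nu',1,\dots,1)
$$

in probability, and that $Y^TPd=O_{\mathbb P}(n^{-1/2})$. Write $R\hat g=\hat\beta d+Yh$. The limiting form is $f\mathsf b_0$, which is positive definite, so (8) gives $\hat\beta\to\beta$ and $h\to0$. The normal equations yield

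$$
Y^TPY\,h=Y^TPr_\circ+o_{\mathbb P}(n^{-1/2}).
$$

We have $r_\circ=a_1r-a_2v$ with $a_1=\beta\theta^2/\nu'$ and $a_2=\beta\theta\sqrt y$. The component of $Pr_\circ$ orthogonal to $r$ and $v$ has squared norm tending to

$$
a_1^2f\nu'(1-f\nu')+a_2^2f(1-f)=f\beta^2\theta^2\sigma^2.
$$

Given $r$, $v$ and $P$, the frame $Y$ is uniform in $\{r,v\}^\perp$. Thus $\sqrt n\,Y^TPr_\circ$ tends in distribution to $N(0,f\beta^2\theta^2\sigma^2I)$, and $\sqrt s\,h$ tends to $N(0,\beta^2\theta^2\sigma^2I)$.

Finally, $\|\tilde r\|^2-\|r_*\|^2$ is the squared distance from $d$ to the span of $\hat\beta d+Yh$. This equals

$$
\frac{y\|h\|^2}{\hat\beta^2y+\|h\|^2}=\frac{\|h\|^2}{\beta^2}\big(1+o_{\mathbb P}(1)\big).\qquad∎
$$

Uniform selection has $\nu'=1$. Subselection has $\nu'=\nu$, which is the largest possible value because it maximizes $\|Pr\|$. After rescaling, subselection therefore has the smallest limiting error among the rules in Proposition 2. As $\theta\to1$, keeping a fraction $f$ by subselection matches keeping a fraction $f\nu$ uniformly.

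### 4.2 Computational cost

The vector $R\hat g$ is already part of the update (2). The rescaling adds two inner products of length $n$, which can share one global reduction. The mixing step thus still costs $O(sm^2+nm)$ operations.

## 5 Numerical values

Table 1 evaluates (1). Its last two columns give the supremum of the contraction constants for which a decrease is guaranteed when $p=3$. The first of them uses only the limiting distortion $\sqrt\nu$ of the sketch, as an embedding argument does. The second uses Theorem 2, and Theorem 3 shows that it cannot be raised in Model A.

| $f$ | $\nu$ | $f\nu$ | $M$ | $\nu^{-1/6}$ | $M^{-1/3}$ |
|---|---|---|---|---|---|
| 0.1 | 4.39 | 0.44 | 1.192 | 0.781 | 0.943 |
| 0.2 | 3.25 | 0.65 | 1.083 | 0.822 | 0.974 |
| 0.3 | 2.61 | 0.78 | 1.029 | 0.852 | 0.991 |
| 0.4 | 2.18 | 0.87 | 1.003 | 0.878 | 0.999 |
| 0.5 | 1.86 | 0.93 | 1 | 0.902 | 1 |

*Table 1. Constants as functions of the retained fraction.*

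With 10% of the rows, the unscaled correction can be more than four times too long. After rescaling, and for gains near one, the same rows are as effective as a uniform sample of 44% in the sense of Proposition 2.

We have run no new experiments, but the results agree qualitatively with those in [6], where rows are added in batches of 10%. With $m=20$, Subselected Alternating AA fails there in four cases in which the exact and Randomized variants converge. With full history it has no such additional failure. This fits the bound $\|r_\circ\|\le\sqrt\nu\,\|r_*\|$, which in that setting compares the step with the best combination of all previous iterates. Those experiments adapt $s$ and lie outside our models, so our theorems do not prove that over-relaxation caused the failures.

## 6 Conclusion and future development

In the two models considered, keeping the rows with the largest residual entries over-relaxes the Anderson step by the explicit factor (5). In random coordinates, a decrease per cycle is guaranteed for all linear contractions, in the sense of Theorem 2, exactly when $f\ge f_*\approx0.452$. The rescaling (14) removes this restriction.

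Three questions remain open. For $m\ge p$, we have shown that the factor $\gamma^pM$ is attained in one cycle, but we have not determined the worst long-run rate from the standard initialization. Our extremal matrices are normal with complex spectrum, so symmetric problems may have a lower threshold. Finally, the analysis does not cover variable-coefficient operators in their natural coordinates, where the rows of the Krylov matrix have different covariances.

## References

1. D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM* 12 (1965), 547–560.
2. H. F. Walker, P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.* 49 (2011), 1715–1735.
3. A. Toth, C. T. Kelley. Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.* 53 (2015), 805–819.
4. P. Suryanarayana, P. P. Pratapa, J. E. Pask. Alternating Anderson–Richardson method: an efficient alternative to preconditioned Krylov methods for large, sparse linear systems. *Comput. Phys. Commun.* 234 (2019), 278–285.
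5. X. Feng, M. P. Laiu, T. Strohmer. Convergence analysis of the alternating Anderson–Picard method for nonlinear fixed-point problems. arXiv:2407.10472.
6. M. Lupo Pasini, M. P. Laiu. Anderson acceleration with approximate calculations: applications to scientific computing. arXiv:2206.03915.
7. N. A. Barnafi, M. Lupo Pasini. Two-level sketching alternating Anderson acceleration for complex physics applications. arXiv:2505.08587.
8. A. Bucci, F. Durastante. An equivalence result for sketched Anderson acceleration and sketched GMRES. arXiv:2607.04904.
9. Y. Nakatsukasa, J. A. Tropp. Fast and accurate randomized algorithms for linear systems and eigenvalue problems. *SIAM J. Matrix Anal. Appl.* 45 (2024), 1183–1214.
10. K. Bergermann. Deterministic sketching for Krylov subspace methods. arXiv:2604.07158.
11. A. S. Goldberger. Linear regression after selection. *J. Econometrics* 15 (1981), 357–366.
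12. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
13. A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36 (1989), 929–965.
14. S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inform. Theory* 65 (2019), 6664–6684.
15. Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inform. Theory* 67 (2021), 8264–8272.
16. L. S. Feldt. The use of extreme groups to test for the presence of a relationship. *Psychometrika* 26 (1961), 307–316.
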